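# Exact Interference Constraints and Near-Optimal Relay Beamforming under Unimodal Channel Uncertainty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study amplify-and-forward relays that maximize a receiver's signal-to-noise ratio (SNR) while keeping the probability of excessive interference at a cellular user at most $\eta$. The channels are real, and the interference channel is $\alpha$-unimodal with known mode and first two moments. For mode zero, Gong, Wu, So and Huang gave an upper bound on the worst-case violation probability and a heuristic beamformer. In their model, we prove that the bound is exact. We also prove that, for every real $\alpha>0$, the chance constraint is equivalent to a conic system that is jointly convex in the relay powers and its auxiliary variables. The design problem is an eigenvalue problem when $\eta\ge\alpha/(\alpha+2)$, and is NP-hard for every fixed rational pair $(\alpha,\eta)$ below this threshold. We then allow an arbitrary mode, required to satisfy the interference limit strictly. For fixed $\alpha,\eta,\varepsilon$, we find a feasible beamformer within a factor $1+\varepsilon$ of the global optimum by solving polynomially many convex programs. An example shows that the earlier heuristic can lose an unbounded factor.

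**CCS Concepts:** Networks → Network performance analysis

**Keywords:** Relay beamforming; unimodality; chance constraints; approximation scheme

## 1. INTRODUCTION

Device-to-device links can extend their range by using nearby devices as relays. When these relays reuse cellular spectrum, their weights must be chosen to protect the cellular user equipment (CUE). The channel to the CUE is seldom known accurately, so the protection has to hold over a family of channel distributions.

One choice is the family of all distributions with given first and second moments. Worst-case probabilities of quadratic events are then values of semidefinite programs (SDPs) [20]. Quadratic chance constraints have exact convex forms [22], which have been used for beamforming [10]. The worst cases, however, are discrete distributions.

Unimodality makes the family smaller. Exact results under $\alpha$-unimodality are known for the probability of leaving a polytope [18] and for linear chance constraints [9]; see [19] for related expectation bounds. Interference is a quadratic form, for which less is known. Stellato [16] obtained the sharp bound for an ellipsoid whose center is both the mean and the mode. The Gauss-type bounds in [4, 6, 15] for ellipsoids centered at the mode allow the mean to differ from the mode, but use only the expected value of the quadratic form. Bedin [4] surveys this line of work.

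The closest work is that of Gong, Wu, So and Huang [7], who introduced the unimodal distributionally robust (UDR) relay problem with mode zero. Their main result, Proposition 1, bounds the worst-case violation probability from above. The bound is an SDP for a fixed beamformer and an integer $\alpha\ge2$. Its formulation couples the beamformer bilinearly to other variables, and they optimize the beamformer heuristically. The journal version [8] adds first-hop uncertainty and also uses an iterative approximation.

Our contributions, all for real channels, are as follows.

- *Exact convex constraint for mode zero.* The bound of [7] is an equality (Theorem 1). The chance constraint is equivalent to linear matrix inequalities and one power-cone inequality (Theorem 2). One conic program then gives at least $2/\pi$ of the optimal SNR, and gives the optimum if the second-hop channels are uncorrelated (Theorem 4).

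- *Approximation scheme for every mode.* For one CUE and fixed $\alpha,\eta$, we give a polynomial-time approximation scheme whose output satisfies the chance constraint exactly (Theorem 5). The mode is arbitrary, and the design is required to meet the interference limit strictly at the mode.

- *Sharp complexity threshold for mode zero.* The one-CUE problem is an eigenvalue problem for $\eta\ge\alpha/(\alpha+2)$ (Corollary 1). For all fixed rational parameters below this threshold it is NP-hard, and has no fully polynomial approximation scheme unless P = NP (Theorem 6).

Section 2 gives the model, Section 3 the results and proofs, and Section 4 a comparison with earlier designs. Section 5 concludes.

## 2. SYSTEM MODEL

### 2.1 Relay Network

We use the network of [7]. There are $N$ relays with weights $w\in\mathbb R^N$. The first-hop channel $h$ is known, and the second-hop channel $g$ has known second moment $S_g$. Put $A=\operatorname{Diag}(h)S_g\operatorname{Diag}(h)\succeq0$, and let $D$ be the diagonal part of $S_g$. For $W\succeq0$, define
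$$\gamma(W)=\frac{\operatorname{Tr}(AW)}{1+\operatorname{Tr}(DW)},\qquad \Lambda(W)=\operatorname{Diag}\big((1+h_n^2)W_{nn}\big).$$
The SNR is $\gamma(w)=\gamma(ww^T)$. The interference is $z^T\Lambda_wz$, where $\Lambda_w=\Lambda(ww^T)$ and $z$ is the channel to the CUE. We write $\circ$ for the entrywise product and $\|v\|_\Lambda=(v^T\Lambda v)^{1/2}$ for $\Lambda\succeq0$.

### 2.2 Channel Uncertainty Model

**Definition 1** ([6, 18]). *For $\alpha>0$, a random vector $z$ is $\alpha$-unimodal with mode $m$ if it is distributed as $m+U^{1/\alpha}x$, where $U$ is uniform on $(0,1)$ and independent of the random vector $x$.*

For $m=0$, this is the mixture representation used in [7, Lemma 1]. Prescribing the first two moments of $z$ is equivalent to prescribing
$$\Omega=\mathbb E\begin{bmatrix}xx^T&x\\x^T&1\end{bmatrix}=\begin{bmatrix}S&u\\u^T&1\end{bmatrix},$$
where $u=\frac{\alpha+1}{\alpha}\mathbb E(z-m)$ and $S=\frac{\alpha+2}{\alpha}\mathbb E(z-m)(z-m)^T$. We assume $\Omega\succeq0$, so that such distributions exist. We also assume that $\Sigma=S+mm^T$ has a positive diagonal, so that no $z_n$ vanishes identically.

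For a threshold $\phi>0$, let
$$B(\Lambda,\phi)=\sup\ \mathbb P(z^T\Lambda z\ge\phi),$$
where the supremum is over all $x$ with moment matrix $\Omega$.

## 3. ROBUST BEAMFORMING PROBLEM

Given $\eta\in(0,1)$, we consider
$$\mathrm{OPT}=\sup\big\{\gamma(w):\ B(\Lambda_w,\phi)\le\eta,\ \ m^T\Lambda_wm<\phi\big\}.\tag{1}$$
For $m=0$ the second constraint is vacuous, and (1) is problem (5) of [7]. In running-time statements, we count convex conic programs and eigendecompositions as exactly solvable steps.

Symmetric matrices of order $N+1$ are always partitioned as $Z=\begin{bmatrix}Y&y\\y^T&\lambda\end{bmatrix}$, with matching subscripts. The next lemma turns such matrices into distributions. It is a form of the construction in [20].

**Lemma 1.** *Let $Z_1,\dots,Z_r\succeq0$ satisfy $\sum_kZ_k\preceq\Omega$ and $\operatorname{Tr}(H_kZ_k)\ge0$, where the $H_k$ are symmetric. For each $\epsilon\in(0,1)$, there are a random vector $x$ with moment matrix $\Omega$ and disjoint events of probabilities $(1-\epsilon)\lambda_k$ on which $[x;1]^TH_k[x;1]\ge0$.*

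PROOF. By the rank-one decomposition of Sturm and Zhang [17], $Z_k$ is a finite sum of matrices $\zeta\zeta^T$ with $\zeta^TH_k\zeta\ge0$. For each $\zeta=[v;c]$ with $c\ne0$, place mass $(1-\epsilon)c^2$ at $v/c$. The atoms from $Z_k$ have total mass $(1-\epsilon)\lambda_k$ and satisfy the $k$th inequality.

Subtracting the moment matrix of all the atoms from $\Omega$ leaves a matrix $R\succeq\epsilon\Omega$. Its corner entry is positive, so it is the moment matrix of a multiple of a possibly degenerate Gaussian distribution. Add this component. □

### 3.1 The UDR Model with Mode Zero

Let $m=0$. For a symmetric matrix $\Lambda$ and $\lambda\in[0,1]$, define
$$F(\lambda)=\max\{\operatorname{Tr}(\Lambda Y):\ 0\preceq Z\preceq\Omega,\ Z_{N+1,N+1}=\lambda\}.$$
The feasible set is compact and contains $\lambda\Omega$, and $F$ is concave. Also put
$$\chi(\lambda)=\frac{(1-\eta/\lambda)^{2/\alpha}}{\lambda},\qquad V(\Lambda)=\max_{\eta\le\lambda\le1}\chi(\lambda)F(\lambda).$$
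The function $V$ is the maximum of a compact family of linear functions of $\Lambda$. It is therefore convex and positively homogeneous.

Finally, let $f(q)=1-(\phi/q)^{\alpha/2}$ for $q\ge\phi$, and $f(q)=0$ otherwise.

**Theorem 1.** *Let $m=0$. For every $\alpha>0$ and every symmetric $\Lambda$,*
$$B(\Lambda,\phi)=\sup_{0<\lambda\le1}\lambda f\big(F(\lambda)/\lambda\big).\tag{2}$$
*Hence $B(\Lambda,\phi)\le\eta$ if and only if $V(\Lambda)\le\phi$. If $\Lambda\succeq0$ and $C=S-uu^T$, then for $0<\lambda\le1$,*
$$F(\lambda)=\operatorname{Tr}(\Lambda S)-\min_{\|d\|\le1}\big\|\sqrt{1-\lambda}\,u-\sqrt\lambda\,C^{1/2}d\big\|_\Lambda^2.\tag{3}$$

PROOF. Conditional on $x$, the violation probability is $f(x^T\Lambda x)$. Let $Z$ be the moment matrix of $x$ restricted to the event $x^T\Lambda x\ge\phi$. If $\lambda=0$, the violation probability is zero. Otherwise, since $f$ is nondecreasing and is concave on $[\phi,\infty)$,
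$$\mathbb Ef(x^T\Lambda x)\le\lambda f\big(\operatorname{Tr}(\Lambda Y)/\lambda\big)\le\lambda f\big(F(\lambda)/\lambda\big).$$
This is the Jensen argument of [7, 18].

Conversely, fix $\lambda>0$ and let $Z$ attain $F(\lambda)$. Apply Lemma 1 with $H=\operatorname{Diag}(\Lambda,-F(\lambda)/\lambda)$. It gives an admissible $x$ with $x^T\Lambda x\ge F(\lambda)/\lambda$ on an event of probability $(1-\epsilon)\lambda$. Letting $\epsilon\to0$ proves (2).

The terms in (2) with $\lambda\le\eta$ are at most $\eta$. A term with $\lambda>\eta$ is at most $\eta$ exactly when $\chi(\lambda)F(\lambda)\le\phi$. This proves the second claim.

Formula (3) is immediate for $\lambda=1$. For $0<\lambda<1$, Schur complements show that $0\preceq Z\preceq\Omega$ is equivalent to
$$\frac{yy^T}{\lambda}\preceq Y\preceq S-\frac{(u-y)(u-y)^T}{1-\lambda}.$$
Write $y=\lambda u+e$. This matrix interval is nonempty exactly when $ee^T\preceq\lambda(1-\lambda)C$, that is, when $e=\sqrt{\lambda(1-\lambda)}\,C^{1/2}d$ for some $\|d\|\le1$. Taking $Y$ at the upper end gives (3). □

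The program in [7, Proposition 1] maximizes $\lambda-\tau$ subject to $0\preceq Z\preceq\Omega$, $\tau\ge0$ and $\tau^2\operatorname{Tr}(\Lambda Y)^\alpha\ge\lambda^{\alpha+2}\phi^\alpha$. (We omit the restriction $y\ge0$ printed there, which its proof does not supply.) Eliminating $\tau$ gives the right side of (2), so that bound is exact.

We next remove the bilinear coupling between $\Lambda$ and $Y$. Put $\omega=\alpha/(\alpha+2)$.

**Theorem 2.** *Let $m=0$, $\alpha>0$ and $\eta\in(0,1)$. A symmetric $\Lambda$ satisfies $B(\Lambda,\phi)\le\eta$ if and only if there are $M\succeq0$, $\nu\ge0$ and $\beta\in\mathbb R$ with*
$$M\succeq\Omega^{1/2}\begin{bmatrix}\Lambda&0\\0&-\beta\end{bmatrix}\Omega^{1/2},\qquad \operatorname{Tr}M\le\eta\nu,\tag{4a}$$
$$\beta+\nu\le\Big(\frac\phi\omega\Big)^{\omega}\Big(\frac\nu{1-\omega}\Big)^{1-\omega}.\tag{4b}$$
*This system is jointly convex in $(\Lambda,\phi,M,\nu,\beta)$.*

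PROOF. The right side of (4b), denoted $G(\nu)$, is a multiple of a weighted geometric mean. This gives the convexity. The weighted arithmetic–geometric mean inequality also gives
$$G(\nu)=\inf_{t>0}\big(\nu t+\phi t^{-2/\alpha}\big).\tag{5}$$

For symmetric $H$, the maximum of $\operatorname{Tr}(HZ)$ over $0\preceq Z\preceq\Omega$ is the sum of the positive eigenvalues of $\Omega^{1/2}H\Omega^{1/2}$. This sum is also the least trace of a positive semidefinite matrix dominating $\Omega^{1/2}H\Omega^{1/2}$. Thus (4a) holds for some $M\succeq0$ exactly when
$$F(\lambda)\le\eta\nu+\beta\lambda\quad\text{for all }\lambda\in[0,1].\tag{6}$$

Suppose that (4) holds. For $\lambda\in(\eta,1]$, put $t=1-\eta/\lambda$. By (6), (4b) and (5),
$$F(\lambda)/\lambda\le\beta+\nu-\nu t\le\phi t^{-2/\alpha}.$$
Hence $V(\Lambda)\le\phi$.

Conversely, suppose that $V(\Lambda)\le\phi$. The function $R(\lambda)=\phi\lambda(1-\eta/\lambda)^{-2/\alpha}$ is convex on $(\eta,\infty)$, being a perspective of a convex function. It dominates the concave function $F$ on $(\eta,1]$. Separate the strict hypograph of $F$ from the epigraph of $R$. The separating line is not vertical, because the domains share an open interval. Thus there are $\nu_0,\beta$ with
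$$F(\lambda)\le\eta\nu_0+\beta\lambda\ \text{ on }[0,1],\qquad \eta\nu_0+\beta\lambda\le R(\lambda)\ \text{ on }(\eta,\infty).$$
The second inequality says that $\beta+\nu_0\le\nu_0t+\phi t^{-2/\alpha}$ for $0<t<1$. By continuity it also holds at $t=1$, so $\beta\le\phi$.

If $\nu_0\ge2\phi/\alpha$, the infimum defining $G(\nu_0)$ is attained in $(0,1]$, and we take $\nu=\nu_0$. Otherwise take $\nu=2\phi/\alpha>\nu_0$, for which $G(\nu)=\nu+\phi\ge\nu+\beta$. In both cases (6) and (4b) hold. □

The moment-only constraint [7, (11c)–(11e)] has the same shape, with $\beta+\nu=\phi$ in place of (4b). Unimodality therefore costs only a rescaling of the moments and one three-dimensional power cone.

We can also identify when the mean of the channel is irrelevant.

**Corollary 1.** *Let $m=0$, $\Lambda\succeq0$ and $\lambda_0=\min\{1,\eta/\omega\}$. Then*
$$V(\Lambda)\le\chi(\lambda_0)\operatorname{Tr}(\Lambda S).\tag{7}$$
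*Equality holds if $uu^T\preceq\lambda_0S$, and for $\Lambda\succ0$ only in that case. Under this condition, which always holds for $\eta\ge\omega$, problem (1) is a generalized eigenvalue problem.*

PROOF. Differentiation shows that $\chi$ strictly increases up to $\eta/\omega$ and strictly decreases afterwards. Together with $F\le\operatorname{Tr}(\Lambda S)$, this gives (7).

If $uu^T\preceq\lambda_0S$, then $(Y,y,\lambda)=(S,u,\lambda_0)$ is feasible and gives equality. If $\Lambda\succ0$, equality forces $\lambda=\lambda_0$ and $Y=S$. Then $Z\preceq\Omega$ forces $y=u$, and $Z\succeq0$ gives the condition.

Under the condition, the constraint in (1) is $w^TEw\le1$ with $E=\chi(\lambda_0)\phi^{-1}\operatorname{Diag}((1+h_n^2)S_{nn})\succ0$. Scaling up $w$ does not decrease $\gamma$. Hence $\mathrm{OPT}=\max_{w\ne0}w^TAw/w^T(D+E)w$. □

Inequality (7) is the known Gauss-type bound [4, 15, 16] in quantile form. Section 4 shows that designing with it can lose an unbounded factor.

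### 3.2 The UDR Model with an Arbitrary Mode

A line-of-sight channel is naturally unimodal about its estimate, so we now allow any $m$. The conditional violation probability is no longer a function of $x^T\Lambda x$, and we do not claim that the constraint is convex. Instead, we show that it can be evaluated accurately and is stable under perturbations.

Fix an integer $K\ge2$. For $k=0,\dots,K-1$, put $t_k=(1-k/K)^{1/\alpha}$ and $J_k=[\,t_kI\ \ m\,]$. Define the SDP
$$\begin{aligned}B_K(\Lambda,\phi)=\max\ &\sum_{k=0}^{K-1}\frac kK\lambda_k\\ \text{s.t. }&Z_k\succeq0,\quad\sum_{k=0}^{K-1}Z_k=\Omega,\\ &\operatorname{Tr}(\Lambda J_kZ_kJ_k^T)\ge\phi\lambda_k\quad(k\ge1).\end{aligned}\tag{8}$$

**Theorem 3.** *If $\Lambda\succeq0$ and $m^T\Lambda m<\phi$, then $B_K(\Lambda,\phi)\le B(\Lambda,\phi)\le B_K(\Lambda,\phi)+1/K$.*

PROOF. The function $t\mapsto\|m+tx\|_\Lambda^2$ is convex and is below $\phi$ at zero. The set of $t\ge0$ where it is at least $\phi$ is therefore empty or a closed half-line excluding zero. So the conditional violation probability $\pi(x)$ is less than one, and for $k\ge1$,
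$$\pi(x)\ge k/K\iff\|m+t_kx\|_\Lambda^2\ge\phi.$$
Given an admissible $x$, let $Z_k$ be its moment matrix restricted to the event $k/K\le\pi(x)<(k+1)/K$. These matrices are feasible in (8), with objective at least $\mathbb E\pi(x)-1/K$.

Conversely, apply Lemma 1 to the blocks $Z_1,\dots,Z_{K-1}$ of a feasible point, with $H_k=J_k^T\Lambda J_k-\operatorname{Diag}(0,\phi)$. The resulting $\mathbb E\pi(x)$ is at least $1-\epsilon$ times the objective. □

We measure perturbations by the Euclidean seminorm
$$|\Delta|_\Sigma=\Big((\operatorname{Tr}\Delta\Sigma)^2+\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F^2\Big)^{1/2}.$$
Put $c_0=1+4(1-\eta)^{-2/\alpha}$. It is essential below that the constants do not depend on $N$, $m$ or $\Omega$.

**Lemma 2.** *For $\varepsilon\in(0,1)$, there are $K$ and $\delta>0$, depending only on $\alpha,\eta,\varepsilon$, with the following property. Suppose that $\Lambda\succeq0$, $m^T\Lambda m<\phi$ and $B(\Lambda,\phi)\le\eta$. Then:*

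*(a) $\operatorname{Tr}(\Lambda\Sigma)\le c_0\phi$.*

*(b) If $\Lambda'\succeq0$ and $|\Lambda'-\Lambda|_\Sigma\le\delta\phi$, then $\Lambda''=\Lambda'/(1+\varepsilon)$ satisfies*
$$m^T\Lambda''m<\phi,\qquad B_K(\Lambda'',\phi)+1/K\le\eta.\tag{9}$$

*For fixed $\alpha,\eta$, both $K$ and $1/\delta$ are bounded by a polynomial in $1/\varepsilon$.*

PROOF. Scale so that $\phi=1$.

(a) Let $T=\operatorname{Tr}(\Lambda S)$. Lemma 1 with $Z_1=\Omega$ gives admissible vectors $x$ with $\|x\|_\Lambda^2\ge T$ with probability arbitrarily close to one. Since $\|m\|_\Lambda<1$, a violation occurs whenever $U^{1/\alpha}\|x\|_\Lambda\ge2$. If $T>4$, it follows that $1-(4/T)^{\alpha/2}\le\eta$. Thus $T\le c_0-1$ in all cases, which proves (a).

(b) Define
$$r=1+\frac\varepsilon4,\qquad \ell=\frac\varepsilon8\sqrt{\frac\eta{c_0}},\qquad \tau=\frac\eta4\min\{\ell^\alpha,\alpha\ell\},$$
$$K=\lceil2/\tau\rceil,\qquad\delta=\frac{\varepsilon}{4K^2(K+4)}.$$
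We first show that
$$B(\Lambda,r^2)\le\eta-\tau.\tag{10}$$
Since $\tau\le\eta/4$, it suffices to consider admissible $x$ with $\mathbb P(\|z\|_\Lambda\ge r)>\eta/2$. By (a) and Markov's inequality, $\mathbb P(\|x\|_\Lambda^2>4c_0/\eta)\le\eta/4$. Hence, with probability at least $\eta/4$, the function $t\mapsto\|m+tx\|_\Lambda$ reaches $r$ on $[0,1]$ and has Lipschitz constant at most $2\sqrt{c_0/\eta}$.

On this event the function takes values in $[1,r)$ on a subinterval of $[0,1]$ of length at least $\ell$. Such an interval contains $U^{1/\alpha}$ with probability at least $\ell^\alpha$ if $\alpha\ge1$, and at least $\alpha\ell$ if $\alpha\le1$. Therefore $\mathbb P(1\le\|z\|_\Lambda<r)\ge\tau$, and (10) follows.

Now let $(Z_k)$ attain $B_K(\Lambda',1+\varepsilon)$. Put $x_k=y_k/\sqrt{\lambda_k}$, with $x_k=0$ if $\lambda_k=0$. Let $R_k=Y_k-x_kx_k^T\succeq0$ and $R=\sum_kR_k$. Replace each $R_k$ by $\theta_kR$, where $\theta_k=\operatorname{Tr}(\Lambda'R_k)/\operatorname{Tr}(\Lambda'R)$; if the denominator vanishes, take $\theta_k=1/K$. This preserves feasibility and the objective. After the replacement,
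$$J_kZ_kJ_k^T=v_kv_k^T+t_k^2\theta_kR,\qquad v_k=t_kx_k+\sqrt{\lambda_k}\,m.$$

Let $\Delta=\Lambda'-\Lambda$. Whenever $vv^T\preceq\Sigma$, we have $|v^T\Delta v|\le\delta$. Moreover,
$$mm^T\preceq\Sigma,\quad x_kx_k^T\preceq\Sigma,\quad v_kv_k^T\preceq2\Sigma,\quad R=\Sigma-mm^T-\sum_kx_kx_k^T.$$
Consequently
$$|\operatorname{Tr}(\Delta J_kZ_kJ_k^T)|\le2\delta+(K+2)\delta=\frac{\varepsilon}{4K^2}.$$
Every block with $k\ge1$ and $\lambda_k\ge K^{-2}$ thus satisfies
$$\operatorname{Tr}(\Lambda J_kZ_kJ_k^T)\ge(1+3\varepsilon/4)\lambda_k\ge r^2\lambda_k.$$
Move all other blocks into $Z_0$. This loses at most $1/K$ in the objective and gives a feasible point for $B_K(\Lambda,r^2)$. By Theorem 3 and (10),
$$B_K(\Lambda'',1)=B_K(\Lambda',1+\varepsilon)\le\eta-\tau+1/K\le\eta-1/K.$$
Finally, $m^T\Lambda'm<1+\delta<1+\varepsilon$. □

### 3.3 Beamforming Algorithms

For $m=0$, Theorem 2 gives the relaxation
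$$\max\{\gamma(W):\ W\succeq0,\ \Lambda(W)\text{ satisfies (4) for some }M\succeq0,\ \nu\ge0,\ \beta\}.\tag{11}$$
Its set of feasible $W$ is convex, closed by the continuity of $V$, and bounded by Lemma 2(a). Dividing all variables by $1+\operatorname{Tr}(DW)$, the Charnes–Cooper transformation, turns (11) into one convex conic program. Since the constraints involve only the diagonal of $W$, the rounding methods of [12, 21] apply.

**Theorem 4.** *Let $m=0$ and let $W$ solve (11).*

*(a) If $\xi\sim\mathcal N(0,W)$ and $w_n=\sqrt{W_{nn}}\operatorname{sign}(\xi_n)$, then $w$ is feasible for (1) and $\mathbb E\gamma(w)\ge(2/\pi)\mathrm{OPT}$.*

*(b) If there are signs $s_n\in\{\pm1\}$ with $s_ns_lA_{nl}\ge0$ for all $n,l$, then $w_n=s_n\sqrt{W_{nn}}$ is globally optimal. Such signs exist if the entries of $g$ are uncorrelated.*

*Both claims remain true if per-relay power limits and further CUE constraints with mode zero are added to (1) and (11).*

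PROOF. In both cases $w_n^2=W_{nn}$, so all constraints and the denominator of $\gamma$ are preserved. Also $\gamma(W)\ge\mathrm{OPT}$.

For (a), Nesterov's theorem [12] states that this rounding satisfies $\mathbb E\,w^TAw\ge(2/\pi)\operatorname{Tr}(AW)$ whenever $A\succeq0$.

For (b), $w^TAw=\sum_{n,l}|A_{nl}|\sqrt{W_{nn}W_{ll}}\ge\operatorname{Tr}(AW)$. If the entries of $g$ are uncorrelated, then $A_{nl}=(h_n\mathbb Eg_n)(h_l\mathbb Eg_l)$ for $n\ne l$. Choose $s_n$ with $s_nh_n\mathbb Eg_n\ge0$. □

With per-relay limits, the constant $2/\pi$ cannot be improved. Maximizing a positive semidefinite form over a cube is NP-hard to approximate within any larger constant [5, Theorem 1.3]. That problem is recovered to arbitrary relative accuracy by taking $h=\mathbf1$, a large $\phi$, and $S_g$ a small multiple of the given form.

For problem (1) itself we can do better. The idea is to find a relaxed solution that is close in operator norm to a rank-one matrix. Enumerating large eigenspaces [2] and steering relaxations toward rank one [3] are known techniques, and the final sign rounding follows [11].

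**Lemma 3.** *Let $\mathcal W$ be a compact convex set of positive semidefinite matrices of trace at most one. Let $L$ have $N$ columns, each of norm at most one, and let $\kappa\ge2$ be an integer. One can construct a list of vectors with the following property. Whenever $w_*w_*^T\in\mathcal W$, there are a listed $\xi$ and some $W\in\mathcal W$ with*
$$\gamma(\xi)\ge\gamma(w_*),\qquad\|L(\xi\circ\xi-\operatorname{diag}W)\|\le20/\sqrt\kappa.\tag{12}$$
*The construction uses $\exp(\kappa^{O(1)})$ programs of the form (13) below and $\exp(\kappa^{O(1)})N^{O(1)}$ further operations.*

PROOF. *Step 1: a search tree.* Each node carries a subspace $\mathcal E$ with orthogonal projector $P$. The root carries $\{0\}$. At a node, fix an orthonormal basis of $\mathcal E$. For every $a\in\mathcal E$ whose coordinates are multiples of $\kappa^{-2}$ in $[-1,1]$, solve
$$\max_{\mu,W}\big\{\gamma(W):\ W\in\mathcal W,\ W\succeq\mu\mu^T,\ \operatorname{Tr}(PW)-2a^T\mu+\|a\|^2\le1/\kappa\big\}.\tag{13}$$
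Like (11), this is a linear-fractional program over a convex set. If it is feasible, create a child by adding to $\mathcal E$ the eigenvectors of the computed $W$ with eigenvalues above $1/\kappa$. Stop at depth $\kappa^2$.

Each step adds at most $\kappa$ dimensions, so $\dim\mathcal E\le\kappa^3$. Every node has at most $(2\kappa^2+1)^{\kappa^3}$ children. Every point of the unit ball of $\mathcal E$ is within $\kappa^{-1/2}$ of the grid.

*Step 2: a small covariance.* Since $\|w_*\|\le1$, we can follow a path on which $\|a_j-P_jw_*\|\le\kappa^{-1/2}$ at each depth $j$. The pair $(w_*,w_*w_*^T)$ is feasible at each step. So the path has full length, and its solutions $(\mu_j,W_j)$ satisfy $\gamma(W_j)\ge\gamma(w_*)$.

The subspaces are nested. By orthogonality, some $i\in\{0,\kappa,\dots,\kappa^2-\kappa\}$ satisfies $\|(P_{i+\kappa}-P_i)w_*\|^2\le1/\kappa$. Let $(\mu,W)$ be the average of $(\mu_j,W_j)$ over $i\le j<i+\kappa$. Then $W\in\mathcal W$ and $\gamma(W)\ge\gamma(w_*)$. We claim that
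$$0\preceq\Gamma:=W-\mu\mu^T\preceq\frac{25}{\kappa}I.\tag{14}$$

Choose $j$ uniformly in this range. Given $j$, let $X$ have mean $\mu_j$ and second moment $W_j$. Then $X$ has covariance $\Gamma$, and
$$\begin{aligned}X-P_iw_*={}&(P_jX-a_j)+(a_j-P_jw_*)+(P_j-P_i)w_*\\&+(P_{j+1}-P_j)X+(I-P_{j+1})X.\end{aligned}$$
Fix a unit vector $v$. The inner product of $v$ with each of the five terms has mean square at most $1/\kappa$:

- For the first three, use (13), the choice of $a_j$, and the choice of $i$, respectively.
- For the fourth, $W_j\preceq I$ gives the bound $\kappa^{-1}\sum_j\|(P_{j+1}-P_j)v\|^2\le1/\kappa$.
- For the fifth, $(I-P_{j+1})v$ is orthogonal to all eigenvectors of $W_j$ with eigenvalues above $1/\kappa$.

Minkowski's inequality gives $v^T\Gamma v\le\mathbb E(v^T(X-P_iw_*))^2\le25/\kappa$, proving (14).

*Step 3: rounding.* Put $\rho=\gamma(W)$ and $H=A-\rho D$, so that $\operatorname{Tr}(HW)=\rho$. By diagonalizing $\Gamma^{1/2}H\Gamma^{1/2}$, write $\Gamma=\sum_{l=1}^Nb_lb_l^T$ with $b_l^THb_{l'}=0$ for $l\ne l'$. Let $\sigma_1,\dots,\sigma_N$ be four-wise independent uniform signs whose joint law is invariant under negation. Set
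$$\zeta=\sum_l\sigma_lb_l,\qquad\xi=\mu+\zeta.$$
Then $\xi^TH\xi=\rho+2\mu^TH\zeta$. With probability at least $1/2$ this is at least $\rho$, which means that $\gamma(\xi)\ge\rho$.

Let $e=\xi\circ\xi-\operatorname{diag}W=2\mu\circ\zeta+\sum_{l\ne l'}\sigma_l\sigma_{l'}\,b_l\circ b_{l'}$. Expanding, and then using the Schur product theorem and (14), we obtain
$$\begin{aligned}\mathbb E\,ee^T&=4(\mu\mu^T)\circ\Gamma+2\,\Gamma\circ\Gamma-2\sum_l(b_l\circ b_l)(b_l\circ b_l)^T\\&\preceq4\,W\circ\Gamma\preceq\frac{100}{\kappa}\,W\circ I.\end{aligned}$$
Hence $\mathbb E\|Le\|^2\le100/\kappa$, and $\|Le\|\le20/\sqrt\kappa$ with probability at least $3/4$. Some outcome therefore satisfies (12).

The signs can be drawn from an explicit sample space of size $O(N^2)$ [1], doubled to make it symmetric. List all outcomes for all full paths and all choices of $i$. This list does not depend on $w_*$. □

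To apply the lemma, rescale the coordinates of $w$, and $A$ and $D$ accordingly, so that
$$\Lambda(W)=c_0\phi\operatorname{Diag}(W_{nn}/\Sigma_{nn}).$$
Then $\operatorname{Tr}(\Lambda(W)\Sigma)=c_0\phi\operatorname{Tr}W$. By Lemma 2(a), every feasible $w$ has $\|w\|\le1$. For $m=0$, every $W$ feasible in (11) has $\operatorname{Tr}W\le1$.

Let $q_n$ be the $n$th column of $\Sigma^{1/2}$, normalized to unit length. Let the $n$th column of $L$ be the unit vector $[1;\operatorname{vec}(q_nq_n^T)]/\sqrt2$. Then
$$|\Lambda(W')-\Lambda(W)|_\Sigma=\sqrt2\,c_0\phi\,\|L\operatorname{diag}(W'-W)\|.\tag{15}$$

**Algorithm 1: Approximation scheme for problem (1)**

1. Take $K,\delta$ from Lemma 2 and put $\kappa=\lceil1000c_0^2/\delta^2\rceil$.
2. If $m=0$, let $\mathcal W$ be the feasible set of (11). Otherwise, for each $\hat p\in(\kappa^{-1}\mathbb Z_{\ge0})^N$ with $\sum_n\hat p_n\le1$, form
$$\mathcal W(\hat p)=\{W\succeq0:\ \operatorname{Tr}W\le1,\ \|L(\operatorname{diag}W-\hat p)\|\le\kappa^{-1/2}\}.$$
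3. Construct the list of Lemma 3 for each set formed in step 2.
4. For each listed $\xi$, put $w=\xi/\sqrt{1+\varepsilon}$. Keep $w$ if $\Lambda''=\Lambda_w$ satisfies (9).
5. Return the retained vector with the largest SNR.

**Theorem 5.** *Fix $\alpha>0$ and $\eta\in(0,1)$. For every mode $m$ and every $\varepsilon\in(0,1)$, Algorithm 1 deterministically returns a feasible point of (1) with*
$$\gamma(w)\ge\mathrm{OPT}/(1+\varepsilon).$$
*It uses $(N+1)^{\operatorname{poly}(1/\varepsilon)}$ arithmetic operations and conic programs, each of size polynomial in $N$ and $1/\varepsilon$. For $m=0$, the count is $\exp(\operatorname{poly}(1/\varepsilon))N^{O(1)}$.*

PROOF. Every retained vector is feasible by Theorem 3. Fix any feasible $w_*$. We show that some listed $\xi$ has $\gamma(\xi)\ge\gamma(w_*)$ and passes step 4.

If $m=0$, take $\xi$ and $W$ from (12). By (15) and the choice of $\kappa$, $|\Lambda_\xi-\Lambda(W)|_\Sigma\le\delta\phi$. Theorem 2 gives $B(\Lambda(W),\phi)\le\eta$, so Lemma 2(b) applies.

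If $m\ne0$, put $p=w_*\circ w_*$ and use Maurey's sampling argument [13]. Average $\kappa$ independent vectors, each equal to the $n$th coordinate vector with probability $p_n$ and to zero with the remaining probability. The average $\hat p$ satisfies $\mathbb E\|L(\hat p-p)\|^2\le1/\kappa$. Hence $w_*w_*^T\in\mathcal W(\hat p)$ for some enumerated $\hat p$.

For the corresponding $\xi$ in (12), the triangle inequality gives $\|L(\xi\circ\xi-p)\|\le22/\sqrt\kappa$. Since $2\cdot22^2<1000$, (15) gives $|\Lambda_\xi-\Lambda_{w_*}|_\Sigma\le\delta\phi$. Lemma 2(b) applies again.

In both cases $\xi/\sqrt{1+\varepsilon}$ is retained, and its SNR is at least $\gamma(\xi)/(1+\varepsilon)\ge\gamma(w_*)/(1+\varepsilon)$. Take the supremum over $w_*$. The counts follow from Lemma 3, because $\kappa$ is polynomially bounded in $1/\varepsilon$ and there are at most $(N+1)^\kappa$ vectors $\hat p$. □

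### 3.4 The Complexity Threshold

We now show that the range of $\eta$ in Corollary 1 is sharp, and that Theorem 5 cannot be made polynomial in $1/\varepsilon$ unless P = NP.

**Theorem 6.** *Fix rational $\alpha>0$ and $0<\eta<\alpha/(\alpha+2)$. Even for $m=0$, it is NP-hard to find a feasible point of (1) with SNR at least $(1-N^{-6})\mathrm{OPT}$.*

PROOF. We first build a constraint that favors equal relay powers. Here $\lambda_0=\eta/\omega<1$. Fix $\lambda_1\in(\lambda_0,1)$, put $c=\chi(\lambda_1)>0$, and choose a rational $u_0>0$ with $(1+u_0^2)c<\chi(\lambda_0)$. Take
$$u=u_0\mathbf1,\qquad S=I+uu^T,\qquad h=\mathbf1,\qquad\phi=2.$$
Write $V(p)=V(\operatorname{Diag}p)$. By Theorem 1, $w$ is feasible exactly when $V(w\circ w)\le1$.

For a probability vector $p$, (3) becomes
$$F(\lambda)=1+u_0^2-\min_{\|d\|\le1}\sum_np_n(a-bd_n)^2,\qquad a=u_0\sqrt{1-\lambda},\quad b=\sqrt\lambda.$$
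In particular $1\le F\le1+u_0^2$. Let $p^0=\mathbf1/N$ and $V_0=V(p^0)$, so that $\chi(\lambda_0)\le V_0\le(1+u_0^2)\chi(\lambda_0)$.

Fix a $\lambda$ attaining $V_0$. Then $\chi(\lambda)>c$, so $\eta<\lambda<\lambda_1$. Thus $a$ and $b$ are bounded below by positive constants independent of $N$. For all large $N$, the following two facts hold:

- At $p=p^0$, the minimum above is attained by $d=\mathbf1/\sqrt N$.
- The function $\psi(s)=s(a-b\sqrt s)^2$ satisfies $\psi''(s)=2b^2-\frac32abs^{-1/2}\le-2$ on $(0,2/N]$.

For a probability vector with $\|p-p^0\|\le1/N$, the second fact gives $\sum_n\psi(p_n)\le N\psi(1/N)-\|p-p^0\|^2$. Choosing $d_n=\sqrt{p_n}$, we obtain $V(p)\ge V_0+c\|p-p^0\|^2$. By convexity of $V$, every probability vector therefore satisfies
$$V(p)\ge V_0,\qquad\text{and}\qquad V(p)\ge V_0+\frac{c}{64N^2}\ \text{ if }\ \|p-p^0\|\ge\frac1{8N}.\tag{16}$$

We reduce from positive 2-in-4 satisfiability, which is NP-complete by Schaefer's theorem [14]. An instance consists of $1\le J\le N^4$ vectors $a_j$, each a sum of four coordinate vectors. It asks for $s\in\{\pm1\}^N$ with $a_j^Ts=0$ for all $j$. Adding unused variables makes $N$ as large as required. Let $g$ have mean zero and second moment
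$$S_g=t\Big(I-\frac1{16J}\sum_ja_ja_j^T\Big),\qquad t=N^{-7}.$$
Then $0\preceq S_g\preceq tI$. If $s$ is a solution, then $w=s/\sqrt{NV_0}$ is feasible, and for large $N$,
$$\mathrm{OPT}\ge\frac{t/V_0}{1+t/V_0}\ge\frac t{V_0}(1-N^{-6}).\tag{17}$$

Now let $w\ne0$ be feasible, and suppose that its sign vector (with $\operatorname{sign}0=1$) is not a solution. Put $v=w/\|w\|$ and $p=v\circ v$. Then $\gamma(w)\le v^TS_gv/V(p)$.

If $\|p-p^0\|\ge1/(8N)$, then (16) gives $\gamma(w)\le t/(V_0+c/(64N^2))$. Otherwise $\big|\sqrt N|v_n|-1\big|\le1/8$ for all $n$. A violated clause has a signed sum of absolute value at least two, so $|a_j^Tv|\ge1/\sqrt N$ for some $j$. This gives $\gamma(w)\le(t/V_0)(1-1/(16JN))$.

In either case, $\gamma(w)\le(t/V_0)(1-3N^{-6})$ for large $N$. By (17), on a satisfiable instance the signs of any feasible point with SNR at least $(1-N^{-6})\mathrm{OPT}$ form a solution. □

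## 4. NUMERICAL RESULTS

We compare the designs on an instance that can be solved by hand. Take $N=\alpha=2$, $m=0$, $h=\mathbf1$, $\phi=1$ and $0<\eta\le1/20$, with
$$\mathbb Ez=(2/3,0)^T,\qquad\mathbb Ezz^T=I/2,\qquad S_g=\operatorname{Diag}(0.02,0.2).$$
These are the moments of a channel $z$ that is uniform on the triangle with vertices $(0,0)$ and $(1,\pm\sqrt3)$. Write $\Lambda_w=\operatorname{Diag}(p_1,p_2)$. The SNR is $s/(1+s)$, where $s=(p_1+10p_2)/100$.

### 4.1 The Exact Design

Here $u=(1,0)^T$ and $S=I$, so (3) gives $F(\lambda)=\lambda p_1+p_2$. With $e=\eta/\lambda$, the constraint becomes
$$(1-e)(p_1+ep_2/\eta)\le1\quad\text{for all }e\in[\eta,1].\tag{18}$$
Taking $e=10\eta$ gives $p_1+10p_2\le1/(1-10\eta)$. Equality holds at the feasible point $(p_1,p_2)=(1-20\eta,\eta)/(1-10\eta)^2$. Thus $\mathrm{OPT}=1/(101-1000\eta)$, and the design of Theorem 4(b) attains it.

### 4.2 Comparing with Earlier Designs

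Every iterate of Algorithm 1 in [7] solves the moment-only problem at some risk level $\tilde\eta\in(0,1)$. Let $\tilde F$ be defined like $F$, using the moment matrix of $z$. As in (6), the moment-only constraint asks for some $\nu\ge0$ with
$$\tilde F(\lambda)\le\tilde\eta+(1-\nu)(\lambda-\tilde\eta)\quad\text{on }[0,1].$$
Since $\tilde F$ is concave and $\tilde F(0)\ge0$, this is equivalent to $\tilde F(\tilde\eta)\le\tilde\eta$.

By (3), $\tilde F(\tilde\eta)=c_1p_1+p_2/2$, where $c_1$ depends only on $\tilde\eta$ and $c_1\ge1/2-4/9=1/18$. A unit of this budget adds at most $18$ to $p_1+10p_2$ through relay 1, and adds $20$ through relay 2. So every iterate has $p_1=0$. Feasibility in (18) then requires $p_2\le4\eta$, and the SNR is at most $2\eta/(5+2\eta)$.

Designing with the Gauss-type bound (7) imposes $p_1+p_2\le4\eta$, which gives the same limit.

**Table 1: Exact SNR values for the two-relay instance**

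| $\eta$ | 0.05 | 0.02 | 0.01 | 0.001 |
|---|---|---|---|---|
| Upper limit for [7] and for (7) | 1/51 | 1/126 | 1/251 | 1/2501 |
| Program (11), globally optimal | 1/51 | 1/81 | 1/91 | 1/100 |
| Ratio (rounded) | 1 | 1.56 | 2.76 | 25.01 |

The ratio is asymptotic to $5/(202\eta)$ as $\eta\to0$. Neither earlier design therefore has an approximation guarantee that is uniform in $\eta$.

## 5. CONCLUSIONS

For mode zero, the UDR interference constraint has an exact conic description, and the one-CUE design problem changes from NP-hard to an eigenvalue problem at $\eta=\alpha/(\alpha+2)$. For an arbitrary mode, with the interference limit also imposed at the mode, the one-CUE problem has a polynomial-time approximation scheme for fixed $\alpha$ and $\eta$. The constants in this scheme are very large, so program (11) is the method to use in practice when the mode is zero. A practical method with comparable guarantees for nonzero modes remains to be found.
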